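\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\al}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\PP}{\bar\Phi}

\title{Sharp non-uniform lower bounds for inference on heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent observations with $\p(X\ge x)=cx^{-\al}(1+O(x^{-b\al}))$, where $b>0$ is known but the size $A$ of the remainder is not, and let $r=b/(1+2b)$. Novak (\textit{Bernoulli} \textbf{20} (2014) 979--989) gave a lower bound of order $\exp(-Cv^{1/r})$ for the probability that a tail index estimator errs by $vn^{-r}$, and proposed weighting the minimax risk by an information functional. We characterise, up to a factor $1+\ve$ and a term of lower order, the bounds on the upper quantiles of the error that one estimator can satisfy asymptotically for all $A$ at once. If an estimator has the rate $n^{-r}$ uniformly over every bounded range of $A$, then its limiting error probability is at least $\exp(-o(v^{1/r}))$ at \emph{every} distribution of the class. We find the sharp form of this bound. The best information functional depends on the loss. For the relative error truncated at 1, it is of order $A^{-r/b}(\ln A)^{-r}$ under power losses and $A^{-r/(b(1-\beta r))}$ under the loss $\exp(v^\beta)$ with $\beta<1/r$; none exists if $\beta\ge1/r$. The asymptotic results on error probabilities extend to the tail constant and to a range of extreme quantiles when $(\al,c)$ stays in a compact set.
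\end{abstract}

\section{Introduction}

Estimates of large losses in insurance, finance and hydrology are usually obtained by extrapolating a power tail. Their quality depends on the typical error of the fitted exponent, and also on how often that error is much larger than usual. This paper shows that the two cannot be optimised together, and finds the trade-off.

Let $X_1,\dots,X_n$ be independent positive random variables with distribution function $F$, and write $\bar F(x)=\p(X_1\ge x)$. Given $b>0$, let $\HH(b)$ be the class of distributions such that
\[
\bar F(x)=c_Fx^{-\al_F}\bigl(1+O(x^{-b\al_F})\bigr)\qquad(x\to\infty)
\]
for some tail index $\al_F>0$ and tail constant $c_F>0$. Throughout, $b$ is fixed and known, and
\[
r=b/(1+2b),\qquad s=1-2r=r/b,\qquad \Delta_n=|\hat\al_n/\al_F-1|,
\]
where $\hat\al_n$ is an estimator of the tail index.

Hall and Welsh \cite{HW} showed that $n^{-r}$ is the best uniform rate of estimation. Drees \cite{Drees} proved convergence of local experiments to a white noise model, and derived bounds on the asymptotic minimax risk when the size of the remainder is given. Novak \cite{Novak} worked with the whole of $\HH(b)$. He proved that for any estimator, all large $n$ and $v$ up to a multiple of $n^r$, there are a Pareto law $F_0$ and a law $F_1\in\HH(b)$ with
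\begin{equation}\label{novak}
\max_{i=0,1}\p_{F_i}\bigl(g_{F_i}n^r\Delta_n\ge v/2\bigr)\ge\tfrac14\bigl(1-v^{1/r}/8n\bigr)^{2n},
\qquad g_F=\al_F^{s}c_F^{r}.
\end{equation}
He interpreted $g_F$ as a counterpart of Fisher's information, and suggested judging estimators by the maximal risk weighted with such an ``information functional''. This leaves two questions. Which weights can be attained on $\HH(b)$? Can any weight be attained together with the tail $\exp(-Cv^{1/r})$ that appears in (\ref{novak})?

Later work has concentrated on unknown $b$. Carpentier and Kim \cite{CK} and Boucheron and Thomas \cite{BT} showed that the rate then becomes $(n/\ln\ln n)^{-r}$. Lederer, Sabourin and Taheri \cite{LST} gave a selection rule that needs only regular variation. The rules in \cite{CK,LST} take the confidence level as an input. G\"osgens, van Parys and Zwart \cite{GPZ} obtained deviation rates and an optimality property of the rescaled Hill estimator for a given number of order statistics. Ma, Verchand and Samworth \cite{MVS} developed general lower bounds for minimax quantiles, one level at a time. These results do not determine what a single estimator can achieve for all sizes of the remainder and all confidence levels.

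In Gaussian models, the logarithmic cost of adaptation under power losses goes back to Lepski \cite{Lepski} and Brown and Low \cite{BL}. Cai and Low expressed it through a between-class modulus \cite{CL1} and studied the probabilistic error \cite{CL2,CL3}. Devroye et al.\ \cite{DLLO} showed, in mean estimation, that an unknown scale can prevent optimality at all confidence levels. Our proofs draw on these ideas.

Theorems \ref{T1} and \ref{T2} below characterise the attainable error bounds, with sharp constants, by one inequality. Theorem \ref{T3} gives its main consequence. Suppose the median of $n^r\Delta_n$ is asymptotically at most $m(A)$, uniformly over distributions with a remainder of size $A$. Then at every $F\in\HH(b)$ and for all large $v$,
\[
\liminf_{n\to\infty}\p_F(n^r\Delta_n>v)\ge\int_0^\infty\exp\bigl(-\gamma(v+m(A))^{1/r}A^{-1/b}\bigr)\frac{dA}{A}
\]
whenever $\gamma$ exceeds an explicit constant, which cannot be lowered. The integral decays more slowly than $\exp(-Cv^{1/r})$ for any $C>0$. Corollary \ref{C4} answers the two questions above. Unlike (\ref{novak}), our lower bounds are asymptotic in $n$. The upper bound of Theorem \ref{T2} is non-asymptotic.

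\section{Results}

For $A\ge1$, let $\HH(b,A)$ consist of those $F$ for which
\begin{equation}\label{ball}
|\bar F(x)-c_Fx^{-\al_F}|\le A\,(c_Fx^{-\al_F})^{1+b}\qquad(x>0).
\end{equation}
The inequality is automatic where $c_Fx^{-\al_F}\ge1$, and $\HH(b)$ is the union of these classes. We call the least $A\ge1$ satisfying (\ref{ball}) the \emph{radius} $A_F$. It does not change if $X_1$ is rescaled or raised to a positive power.

An estimator means a sequence $\{\hat\al_n\}$. Let $\PP$ be the standard normal tail function, and put
\begin{equation}\label{S}
S(A,v)=\limsup_{n\to\infty}\sup_{F\in\HH(b,A)}\p_F(n^r\Delta_n>v),\qquad
V(A,z)=\inf\{v\ge0:S(A,v)\le\PP(z)\}.
\end{equation}
We call $V$ the \emph{profile} of the estimator. In particular, $V(A,0)$ is its worst-case median error at radius $A$.

The constants are defined through a kernel. By Lemma \ref{LK}, there is a unique pair $0<t_1<t_2<1$ with $t_2^b\ge1/(1+b)$ such that
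\begin{equation}\label{t12}
t_1(1+t_1^b)=t_2(1-t_2^b)=:\mu,\qquad \ln(t_2/t_1)=(1+1/b)(t_1^b+t_2^b).
\end{equation}
Let $K(t)$ equal $1+t^b$ on $[0,t_1]$, $\mu/t$ on $[t_1,t_2]$, $1-t^b$ on $[t_2,1]$, and $0$ for $t>1$. Set
\[
J=\int_0^1K^2(t)\,dt,\qquad \kappa=b^sJ^{-r},\qquad \gamma_*=\frac{J}{2b^{1/b}},\qquad
d(v,A)=\Bigl(\frac{v}{\kappa A^s}\Bigr)^{1/(2r)},
\]
so that $d^2(v,A)/2=\gamma_*v^{1/r}A^{-1/b}$. If $b=1$, then $\kappa\approx1.54$ and $\gamma_*\approx0.136$.

A function $\psi:[1,\infty)\times[0,\infty)\to[0,\infty]$ is called \emph{feasible} if, for all $A\ge1$ and $z\ge0$,
\begin{equation}\label{feas}
\sum_{i=0}^\infty\ \sup_{2^iA\le A'<2^{i+1}A,\ z'\ge0}
\PP\Bigl(d\bigl(\psi(A,z)+\psi(A',z'),\,A+A'\bigr)-z'\Bigr)\le\PP(z).
\end{equation}

\begin{theorem}\label{T1}
The profile of any estimator satisfies
\begin{equation}\label{pair}
V(A,z)+V(A',z')\ge\kappa(A+A')^s(z+z')^{2r}
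\end{equation}
for all $A,A'\ge1$ and all real $z,z'$ with $z+z'\ge0$. Moreover, for every $\ve>0$ there is $C=C(b,\ve)$ such that $(1+\ve)V(A,z)+CA^s$ is feasible. Both statements remain true if the supremum in (\ref{S}) is restricted to $(\al_F,c_F)\in\Theta$, where $\Theta\subset(0,\infty)^2$ is open and non-empty.
\end{theorem}

The next theorem shows that there is no other obstruction.

\begin{theorem}\label{T2}
For every $\ve>0$ there are $C,\delta>0$, depending only on $b$ and $\ve$, with the following property. For each feasible $\psi$ there is an estimator such that
\[
\sup_{F\in\HH(b,A)}\p_F\bigl(n^r\Delta_n>(1+\ve)\psi(A,z)+CA^s\bigr)\le\PP(z)
\]
for all $n$, $A\ge1$ and $z\ge0$ satisfying $(1+\ve)\psi(A,z)+CA^s\le\delta n^r$.
\end{theorem}

The term $CA^s$ is of lower order: a feasible $\psi$ has $\psi(A,z)/A^s\to\infty$ as $A+z\to\infty$. Indeed, the choice $(A',z')=(A,z)$ in (\ref{feas}) gives $\psi(A,z)\ge\kappa A^sz^{2r}$. Convergence of the series at one point where $\psi$ is finite gives $\inf_{z'}\psi(A',z')/A'^s\to\infty$ as $A'\to\infty$.

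We now prescribe the typical error and ask for the best tail. For a non-decreasing function $m:(0,\infty)\to[1,\infty)$, put
\[
T_\gamma(v)=\int_0^\infty\exp\bigl(-\gamma(v+m(A))^{1/r}A^{-1/b}\bigr)\frac{dA}A .
\]

\begin{theorem}\label{T3}
\textup{(a)} Let $\gamma>\gamma_*$. If an estimator has $V(A,0)\le m(A)$ for all large $A$, then for every $F\in\HH(b)$ and all large enough $v$,
\[
\liminf_{n\to\infty}\p_F(n^r\Delta_n>v)\ge T_\gamma(v).
\]
\textup{(b)} Let $0<\gamma<\gamma_*$ and $T_\gamma(0)<\infty$. Then there is an estimator such that $V(A,z)\le m(A)$ for each $z$ and all large enough $A$, and $S(A,v)\le T_\gamma(v)$ for each $A$ and all large enough $v$.
\end{theorem}

Restricting the integral to $[A,2A]$ with $A$ large shows that $T_\gamma(v)\ge\exp(-o(v^{1/r}))$. So an estimator with $V(A,0)<\infty$ for all $A$ does not attain the tail in (\ref{novak}) at any single member of $\HH(b)$.

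Theorem \ref{T3} also contains an integral test for the median error. For example, $m(A)\sim MA^s(\ln\ln A)^r$ is attainable if $M>2^r\kappa$, and is not attainable if $M<2^r\kappa$.

Let $\bar\Delta_n=\min(\Delta_n,1)$; the truncation corresponds to the restriction $v=O(n^r)$ in (\ref{novak}). We say that $g:\HH(b)\to(0,\infty)$ is an \emph{information functional} for a loss $\ell$ if some estimator satisfies
\[
\sup_n\sup_{F\in\HH(b)}\E_F\,\ell\bigl(g_Fn^r\bar\Delta_n\bigr)<\infty .
\]
We call a function $g^*$ of the radius \emph{optimal} for $\ell$ if a positive multiple of $g^*(A_F)$ is an information functional, while every information functional $g$ satisfies
\begin{equation}\label{opt}
\underline g(A):=\inf\{g_F:F\in\HH(b,A),\ (\al_F,c_F)\in\Theta\}=O(g^*(A))\qquad(A\to\infty)
\end{equation}
for every non-empty open $\Theta\subset(0,\infty)^2$.

\begin{corollary}\label{C4}
\textup{(a)} For $\ell(v)=v^p$, $p\ge1$, the function $g^*(A)=A^{-s}(\ln(e+A))^{-r}$ is optimal. Moreover, let
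\[
R_p(A)=\limsup_{n\to\infty}\sup_{F\in\HH(b,A)}n^r(\E_F\bar\Delta_n^p)^{1/p}.
\]
Every estimator has
\begin{equation}\label{mom}
\liminf_{A\to\infty}g^*(A)R_p(A)\ge\kappa(2ps)^r,
\end{equation}
and for each $M>\kappa(2ps)^r$ some estimator has $\limsup_{A\to\infty}g^*(A)R_p(A)\le M$.

\textup{(b)} For $\ell(v)=\exp(v^\beta)$, $0<\beta<1/r$, the function $g^*(A)=A^{-s/(1-\beta r)}$ is optimal.

\textup{(c)} For $\ell(v)=\exp(v^\beta)$, $\beta\ge1/r$, there is no information functional.
\end{corollary}

In particular, no positive continuous function of $(\al_F,c_F)$ is an information functional for these losses. The weight in (\ref{novak}) records the size of the remainder of the alternative $F_1$ chosen in \cite{Novak}. On the support of that law, the best constant in (\ref{ball}) tends to $A=1/(eb\al_{F_0}c_{F_0}^b)$, and $g_{F_0}=(ebA)^{-s}$.

We turn to the tail constant and extreme quantiles. Let $Q(y)=\sup\{x:\bar F(x)\ge y\}$ and $x_{F,n}=Q(q_n)$.

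\begin{theorem}\label{T5}
Let $\Theta$ be a non-empty open set with compact closure in $(0,\infty)^2$, and consider only $F$ with $(\al_F,c_F)\in\Theta$. Suppose $l_n=\ln(n^{-s}/q_n)\to\infty$ and $l_n=o(n^r)$. Replace $\Delta_n$ by
\[
\frac{|\hat c_n/c_F-1|}{s\ln n}\qquad\text{or by}\qquad\frac{\al_F|\hat x_n/x_{F,n}-1|}{l_n},
\]
where $\hat c_n$ estimates $c_F$ and $\hat x_n$ estimates $x_{F,n}$. Then the three estimation problems have the same set of profiles. Theorems \ref{T1} and \ref{T3} hold for each of them, and so does Theorem \ref{T2} in the form $V\le(1+\ve)\psi+CA^s$.
\end{theorem}

The boundary case $q_n\asymp n^{-s}$, which is the one treated in \cite{Novak}, is not covered.

\section{Proofs}

The lower bounds compare one distribution with perturbations of all radii. Each perturbation forces the estimator into a certain interval with a certain probability (Lemma \ref{L2}). These intervals overlap little enough for the probabilities to be added (Lemma \ref{LS}). The upper bounds combine confidence intervals around kernel estimators (Lemma \ref{LD}). The lemmas are stated and proved at the end of the section, and do not depend on the theorems.

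We may assume $\ve<1$. We often use the subadditivity of $x^s$ and $x^{2r}$, and the inequalities
\begin{equation}\label{gauss}
\PP(x+y)\le\PP(x)e^{-y^2/2},\qquad e^{-(x+1)^2/2}\le\sqrt{2\pi}\,\PP(x)\qquad(x,y\ge0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Inequality (\ref{pair}) follows from Lemma \ref{L2}(b).

Put $\psi_0=V+\kappa A^s$. Then $S(A,\psi_0(A,z))\le\PP(z)$ wherever $\psi_0$ is finite. Infinite values contribute nothing to the series in (\ref{feas}). For $z,z'\ge0$ let
\[
D=d\bigl(\psi_0(A,z)+\psi_0(A',z'),A+A'\bigr).
\]
Then $D\ge1$, and $D\ge z+z'$ by (\ref{pair}). For $\psi=(1+\ve)\psi_0+\kappa L^{2r}A^s$, the corresponding value of $d$ is at least
\[
\bigl((1+\ve)D^{2r}+L^{2r}\bigr)^{1/(2r)}\ge(1+\ve)D+L .
\]
By (\ref{gauss}), the series in (\ref{feas}) is therefore at most
\[
e^{-L^2/2}\sum_{i\ge0}\ \sup_{2^iA\le A'<2^{i+1}A,\ z'\ge0}\PP\bigl((1+\ve)D-z'\bigr).
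\]
Each term of this sum is at most $\PP(z)$. Lemma \ref{LS}, applied to a Pareto law with $v=\psi_0(A,z)$, bounds the sum over $i\ge i_0$ by $C\PP(z)$. Hence $\psi$ is feasible once $e^{-L^2/2}(i_0+C)\le1$. The last sentence of Lemma \ref{L2} gives the statement about $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Define
\begin{equation}\label{rho}
\rho(\tau;A,y)=rA\tau^b+\frac{2ry}{\sqrt{J\tau}}=s\cdot bA\tau^b+2r\cdot\frac y{\sqrt{J\tau}} .
\end{equation}
By the weighted arithmetic--geometric mean inequality, the minimum over $\tau>0$ is $\kappa A^sy^{2r}$. It is attained where $\tau^{1/(2s)}=y/(bA\sqrt J)$. Let $\tau_j=e^{2s\ve j}$ for $j\in\mathbb Z$.

\emph{Step 1: allocating the error probability.}
Let $\pi=(A,z)$ satisfy $\psi(\pi)<\infty$. Put $\zeta_0=z$. For $i\ge1$, let $\zeta_i$ be the infimum of the argument of $\PP$ in the $i$th term of (\ref{feas}). Then $\zeta_i\ge z$ and $\sum_{i\ge0}\PP(\zeta_i)\le2\PP(z)$. Set
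\[
y_j(\pi)=L+1+\min_{i\ge0}\bigl\{\zeta_i+|\ve j+\ln(2^iA)|\bigr\},\qquad
\rho_j(\pi)=\rho(\tau_j;A,y_j(\pi)).
\]
If $L=L(\ve)$ is large, then (\ref{gauss}) gives
\begin{equation}\label{union}
3\sum_je^{-y_j^2(\pi)/2}\le3e^{-L^2/2}\sum_ie^{-(\zeta_i+1)^2/2}\sum_je^{-(\ve j+\ln(2^iA))^2/2}\le\PP(z).
\end{equation}

\emph{Step 2: a common bandwidth.}
Put $u(\pi)=e^{2\ve}(\psi(\pi)+\kappa M^{2r}A^s)$. We claim that if $M=M(b,\ve)\ge1$ is large, then for any two such points $\pi,\pi'$ there is $j$ with
\begin{equation}\label{common}
\rho_j(\pi)+\rho_j(\pi')\le u(\pi)+u(\pi').
\end{equation}
By symmetry we may assume $2^iA\le A'<2^{i+1}A$ with $i\ge0$. Let
\[
\bar A=A+A',\qquad D=d(\psi(\pi)+\psi(\pi'),\bar A),\qquad y=D+M,
\]
and take the largest $j$ with $\ve j\le\ln(y/(b\bar A\sqrt J))$. Both $2^iA$ and $A'$ lie in $[\bar A/3,\bar A]$. Also $\zeta_i\le D-z'$, by definition if $i\ge1$ and by (\ref{feas}) if $i=0$. Using the index $i$ for $\pi$ and the index $0$ for $\pi'$, we get
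\[
y_j(\pi)+y_j(\pi')\le(D-z')+z'+2\ln y+C(b,\ve)\le e^\ve y
\]
for large $M$. The left-hand side of (\ref{common}) is thus at most
\[
\rho(\tau_j;\bar A,e^\ve y)\le e^{2\ve}\kappa\bar A^sy^{2r}\le e^{2\ve}\kappa\bar A^s(D^{2r}+M^{2r})\le u(\pi)+u(\pi').
\]

\emph{Step 3: the estimator.}
Take $\delta\le\ve/2$ and the statistics $H(\tau)$ from Lemma \ref{LD}. For $a>0$, call $(a,\pi)$ \emph{plausible} if $u(\pi)\le\delta n^r/2$ and
\[
|\ln(aH(\tau_j))|<e^\ve n^{-r}\rho_j(\pi)\quad\text{for all $j$ with }\rho_j(\pi)\le\delta n^r .
\]
If $(a,\pi)$ and $(a',\pi')$ are plausible, then the index $j$ in (\ref{common}) is among those tested for both. Hence
\begin{equation}\label{two}
|\ln(a/a')|\le e^\ve n^{-r}(u(\pi)+u(\pi')).
\end{equation}
As in McShane's extension formula \cite{McS}, put
\[
\ln\hat\al_n=\inf\{\ln a+e^\ve n^{-r}u(\pi):(a,\pi)\text{ plausible}\},
\]
and $\hat\al_n=1$ if nothing is plausible. Only finitely many $H(\tau_j)$ are involved, and plausibility is an open condition on them, so $\hat\al_n$ is measurable. By (\ref{two}), $|\ln(\hat\al_n/a)|\le e^\ve n^{-r}u(\pi)$ for every plausible $(a,\pi)$.

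Let $F\in\HH(b,A)$ and $u(\pi)\le\delta n^r/2$. By Lemma \ref{LD} and (\ref{union}), the pair $(\al_F,\pi)$ is plausible with probability at least $1-\PP(z)$. On that event $n^r\Delta_n\le e^{2\ve}u(\pi)$, because $e^x-1\le xe^x$. It remains to rename $\ve$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $\Psi(v,t)=(v+m(t))^{1/r}t^{-1/b}$. Since $m$ is non-decreasing,
\begin{equation}\label{mono}
\Psi(v,t')\le\sigma^{1/b}\Psi(v,t)\qquad(t/\sigma\le t'\le t,\ \sigma>1).
\end{equation}
Consequently, if $\int^\infty e^{-\gamma\Psi(0,t)}dt/t$ converges for some $\gamma>0$, then $m(t)/t^s\to\infty$.

(a) Let $p(v)$ denote the lower limit in the statement. Choose $\gamma'$ and $\ve$ with $(1+\ve)^2\gamma_*<\gamma'<\gamma$. Fix $A\ge A_F$ such that $V(t,0)\le m(t)$ for $t\ge A$. Apply Lemma \ref{LS} with $z_i=0$, arbitrary $A_i\in[2^iA,2^{i+1}A)$ and $v_i=m(A_i)+\kappa(2A_i)^s$. Here
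\[
1\le D_i^{2r}\le(2\gamma_*\Psi(v,A_i))^r+2,
\]
so $e^{-\gamma'\Psi(v,A_i)}\le C\PP((1+\ve)D_i)$. Taking suprema over the $A_i$ and writing $A_*=2^{i_0}A$, we obtain
\[
\int_{A_*}^\infty e^{-\gamma'\Psi(v,t)}\frac{dt}t\le Cp(v)\qquad(v\ge0).
\]
The case $v=0$ gives $m(t)/t^s\to\infty$, whence $\inf_t\Psi(v,t)\to\infty$ as $v\to\infty$. So the part of $T_\gamma(v)$ over $[A_*,\infty)$ is $o(p(v))$. For large $v$, the part over $(0,A_*)$ is at most $b\exp(-\gamma v^{1/r}A_*^{-1/b})$, which is negligible compared with the part over $[2A_*,3A_*]$. Thus $T_\gamma(v)=o(p(v))$.

(b) The function $T_\gamma$ is continuous and decreases strictly to $0$. Put
\[
\phi(z)=\inf\{v\ge0:T_\gamma(v)\le\PP(z)\},\qquad\lambda=(\gamma/\gamma_*)^r,
\]
and choose $\sigma\in(1,2)$ with $\lambda\sigma^{2s}<1$. Let $\zeta(t,z)=L+(2\gamma\sigma^{1/b}\Psi(\phi(z),t))^{1/2}$. By (\ref{mono}),
\[
\PP(\zeta(t,z))\le\frac{e^{-L^2/2}}{\ln\sigma}\int_{t/\sigma}^te^{-\gamma\Psi(\phi(z),w)}\frac{dw}w .
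\]
For any points $A_i\in[2^iA,2^{i+1}A)$, the intervals $[A_i/\sigma,A_i]$ cover each point at most twice. So, for large $L$,
\begin{equation}\label{half}
\sum_{i\ge0}\PP(\zeta(A_i,z))\le\PP(z)/2 .
\end{equation}
In particular $\zeta(t,z)\ge z$. Since $\kappa=(2\gamma_*)^{-r}$,
\begin{equation}\label{young}
\kappa t^sz^{2r}\le\kappa t^s\zeta^{2r}(t,z)\le\lambda\sigma^s(m(t)+\phi(z))+\kappa L^{2r}t^s\qquad(t\ge1,\ z\ge0).
\end{equation}

We check that
\[
\psi(A,z)=\lambda\sigma^{2s}(m(A)+\phi(z))+C_1A^s(1+z^{2r})
\]
is feasible if $L$, and then $C_1$, are large. Let $A'\ge A$. If $A+A'\le\sigma A'$, then (\ref{young}) gives
\[
\kappa(A+A')^s\bigl(z'+\zeta(A',z)\bigr)^{2r}\le\psi(A,z)+\psi(A',z').
\]
By (\ref{half}), such $A'$ contribute at most $\PP(z)/2$ to (\ref{feas}). Otherwise $A\le A'<A/(\sigma-1)$, and the terms with $C_1$ alone give
\[
\kappa(A+A')^s(z'+z+L)^{2r}\le\psi(A,z)+\psi(A',z').
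\]
This case concerns a number of indices $i$ that depends only on $\sigma$, and each contributes at most $e^{-L^2/2}\PP(z)$. Hence (\ref{feas}) holds.

Theorem \ref{T2} with a small $\ve$ now yields $\lambda_1<1$ and an estimator such that
\begin{equation}\label{f}
\sup_{F\in\HH(b,A)}\p_F(n^r\Delta_n>f(A,z))\le\PP(z)\quad\text{if }f(A,z)\le\delta n^r,
\end{equation}
where $f(A,z)=\lambda_1(m(A)+\phi(z))+C_2A^s(1+z^{2r})$. We have $m(A)/A^s\to\infty$, and $\phi(z)/z^{2r}\to\infty$ by (\ref{young}). So $f(A,z)\le m(A)$ for fixed $z\ge0$ and large $A$, while $f(A,z)<\phi(z)$ for fixed $A$ and large $z$. As $V$ is non-decreasing in $z$ and $T_\gamma(\phi(z))=\PP(z)$ for large $z$, the result follows. For later use, note that (\ref{young}) also gives $f(A,z)\le C_3(m(A)+\phi(z))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
\emph{Upper bounds.} Let $Z$ be the positive part of a standard normal variable. Let $f_n=f$ where $f\le\delta n^r$ and $f_n=f/\delta$ elsewhere; we may assume $\delta<1$. Since $\bar\Delta_n\le1$, (\ref{f}) shows that $n^r\bar\Delta_n$ is stochastically smaller than $f_n(A,Z)$ for every $n$ and $F\in\HH(b,A)$. Hence $n^r\bar\Delta_n/m(A_F)$ is stochastically smaller than $C(1+\phi(Z))$. Moreover, $\p(\phi(Z)>v)=T_\gamma(v)$ for large $v$.

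For (a), take $m(A)=1+MA^s(\ln(e+A))^r$ with $M>\kappa(2ps)^r$. Choose $\gamma<\gamma_*$ such that $\nu=\gamma M^{1/r}>ps$. Then $T_\gamma(0)<\infty$ and
\[
T_\gamma(v)\le\int_0^\infty\exp(-\gamma v^{1/r}A^{-1/b})A^{-\nu-1}dA=Cv^{-\nu/s}.
\]
So $\E\phi^p(Z)<\infty$, and $1/m(A_F)$ is an information functional. By dominated convergence, $R_p(A)\le(\E f^p(A,Z))^{1/p}\le m(A)+O(A^s)$.

For (b), take $m(A)=1+A^{s/(1-\beta r)}$ and any $\gamma\in(0,\gamma_*)$. Then $\Psi(v,A)\ge(v+m(A))^\beta$, so $T_\gamma(v)\le e^{-\gamma v^\beta/2}T_{\gamma/2}(0)<\infty$. Thus a small multiple of $1/m(A_F)$ is an information functional.

\emph{Lower bounds.} Restrict all suprema to $(\al_F,c_F)\in\Theta$. For (a), we may assume $R_p(1)<\infty$, since $R_p$ is non-decreasing. By Markov's inequality, $V(A,z)\le R_p(A)\PP(z)^{-1/p}$ for all real $z$. Apply (\ref{pair}) to $(1,z)$ and $(A,z')$, where $z'$ is fixed and $\PP(z)=A^{-ps}$. For large $A$ this gives
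\[
R_p(A)\PP(z')^{-1/p}\ge\kappa A^s(z+z')^{2r}-R_p(1)A^s .
\]
Here $z^2\sim2ps\ln A$. Letting $A\to\infty$ and then $z'\to-\infty$, we get (\ref{mom}). An information functional has $R_p(A)\le C/\underline g(A)$ for some estimator, so (\ref{opt}) follows.

For (b), we may assume $\underline g(1)>0$. Markov's inequality gives $V(A,z)\le C(1+z)^{2/\beta}/\underline g(A)$ for $z\ge0$. By (\ref{pair}) applied to $(1,z)$ and $(A,0)$,
\[
C/\underline g(A)\ge\kappa A^sz^{2r}-C(1+z)^{2/\beta}/\underline g(1).
\]
Taking $z^{2/\beta}$ to be a small multiple of $A^{s/(1-\beta r)}$ gives (\ref{opt}).

For (c) we use an argument of Bahadur's type \cite{Bah}. Suppose an information functional exists. The corresponding estimator is consistent at every $F\in\HH(b)$. For $\bar F_0(x)=\min(1,1/x)$, Markov's inequality gives $\p_{F_0}(\hat\al_n>3/2)\le Ce^{-an}$ with some $a>0$. Let $\bar F_1(x)=\min(1,1/x,t/x^2)$ with $t>\max(1,4/a)$. Then $F_1\in\HH(b)$ and $\al_{F_1}=2$. The ratio $dF_1/dF_0$ equals $1$ below $t$ and is at most $2$ above $t$. By the Cauchy--Schwarz inequality,
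\[
\p_{F_1}^2(\hat\al_n>3/2)\le Ce^{-an}(1+4/t)^n\to0,
\]
which contradicts consistency at $F_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $X_{(k)}$ be the $k$th largest observation, where $k=\lceil n^{2r}\rceil$. By (\ref{quant}) below, uniformly over $\HH(b,A)$,
\[
\al_F\ln X_{(k)}=\ln(c_Fn/k)+O_P(n^{-r}),\qquad \al_F\ln x_{F,n}=\ln(c_F/q_n)+o(n^{-r}).
\]
Given any one of the estimators $\hat\al_n,\hat c_n,\hat x_n$, define the other two by
\[
\hat c_n=(k/n)X_{(k)}^{\hat\al_n},\qquad \hat x_n=X_{(k)}\bigl(k/(nq_n)\bigr)^{1/\hat\al_n}.
\]
Set them to $0$ if these equations have no unique positive solution. Otherwise
\begin{align*}
\ln(\hat c_n/c_F)&=(\hat\al_n/\al_F-1)(s\ln n+O_P(1))+O_P(n^{-r}),\\
\al_F\ln(\hat x_n/x_{F,n})&=(\al_F/\hat\al_n-1)(l_n+o(1))+O_P(n^{-r}).
\end{align*}
Fix $A$, $v$ and $\ve$. Outside an event of uniformly vanishing probability, if one of the three versions of $n^r\Delta_n$ is at most $v$, then the positive solution exists and the other two versions are at most $v+\ve$. The three profiles therefore coincide.

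This transfers Theorem \ref{T1}, the stated form of Theorem \ref{T2}, and the bound $V\le f$ that gives Theorem \ref{T3}(b). The proof of Theorem \ref{T3}(a) is valid under the restriction to $\Theta$. In transferring it, the shift from $v$ to $v+\ve$ is absorbed by a small change of $\gamma$.
\end{proof}

It remains to prove the lemmas. The first describes the kernel. Its properties are those of a hardest pair in the sense of Donoho \cite{Don}, and they are the reason why the lower and upper constants agree. Put
\[
I=\int_0^1K(t)\,dt,\qquad G(t)=tK(t),\qquad \eta(t)=\int_0^t(1-K(w))\frac{dw}w .
\]

\begin{lemma}\label{LK}
System (\ref{t12}) has a unique solution in the stated range. Moreover, $|\eta(t)|\le t^b/b$ for all $t>0$, $\eta(t)=1/b+\ln t$ for $t\ge1$, and
\begin{equation}\label{ident}
J=2rI,\qquad\int_0^1t^b\,|dG(t)|=rI .
\end{equation}
\end{lemma}

\begin{proof}
Let $G_\pm(t)=t(1\pm t^b)$. The function $G_+$ is increasing. The function $G_-$ is concave, with maximum $\mu_*$ at $t_*=(1+b)^{-1/b}$. For $0<\mu\le\mu_*$, define $t_1<t_2$ by $G_+(t_1)=G_-(t_2)=\mu$ and $t_2\ge t_*$. Set
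\[
N(\mu)=\ln\frac{t_2}{t_1}-\Bigl(1+\frac1b\Bigr)(t_1^b+t_2^b)
=\int_{t_1}^{t_2}\Bigl(1-\frac\mu t\Bigr)\frac{dt}t-\frac{t_1^b+t_2^b}b .
\]
Then $N'(\mu)=1/t_2-1/t_1<0$ and $N(0+)=\infty$. Also $N(\mu_*)<0$, because $1-\mu_*/t\le t^b$. So $N$ has exactly one zero.

At this zero, $\eta(t)=-t^b/b$ on $[0,t_1]$, $\eta(t)=t^b/b$ on $[t_2,1]$, and $\eta(t)=1/b+\ln t\le t^b/b$ for $t\ge1$. On $[t_1,t_2]$, the function $t^b/b+\eta$ starts at $0$ and has derivative $(G_+-\mu)/t^2\ge0$. The function $t^b/b-\eta$ is positive at $t_1$ and zero at $t_2$, and its derivative $(\mu-G_-)/t^2$ is first positive and then negative. Hence $|\eta(t)|\le t^b/b$ everywhere.

The function $G$ increases on $[0,t_1]$, is constant on $[t_1,t_2]$, decreases on $[t_2,1]$, and vanishes at $0$ and $1$. Integrating by parts, we can evaluate $B=\int t^b|dG|$ in two ways:
\[
B=-b\int\eta\,dG=b(I-J),\qquad B=\int(K-1)\,dG=J+\int_0^1 tKK'\,dt=J/2 .
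\]
These give (\ref{ident}).
\end{proof}

The next lemma uses a Gaussian limit of local experiments, as in \cite{Drees}, with an arbitrary member of $\HH(b)$ as the centre.

\begin{lemma}\label{L2}
Suppose an estimator has $S(A',v')\le\PP(z')$, where $v'\ge0$ and $z'$ is real.

\textup{(a)} Let $F\in\HH(b)$ with $A_F<A'$, and put $\xi_n=n^r(1-\hat\al_n/\al_F)$. Then for every $w>0$,
\[
\liminf_{n\to\infty}\p_F(|\xi_n-w|\le v')\ge\PP\bigl(d(w,A'-A_F)-z'\bigr).
\]

\textup{(b)} If also $S(A,v)\le\PP(z)$, where $v\ge0$ and $z$ is real, then $z+z'\le d(v+v',A+A')$.

The supremum defining $S$ may be restricted to parameters in a non-empty open set $\Theta$, provided that $(\al_F,c_F)\in\Theta$ in \textup{(a)}.
\end{lemma}

\begin{proof}
\emph{Construction.} For $0<\sigma<t_1/2$ put
\[
\tilde\eta(t)=\eta(t)\min\{1,(t/\sigma-1)_+\},\qquad
\tilde K(t)=1-t\tilde\eta'(t),\qquad \Gamma(t)=\tilde\eta(t)-\ln t-1/b .
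\]
The functions $\tilde K$ and $\Gamma$ vanish for $t>1$, and $t\Gamma'=-\tilde K$. The function $\tilde K$ is bounded uniformly in $\sigma$ and equals $K$ beyond $2\sigma$. So $\tilde J=\int\tilde K^2\to J$ as $\sigma\to0$. Integration by parts gives $\int\Gamma=\int\tilde K$ and $\int\Gamma^2=2\int\Gamma\tilde K$, whence
\begin{equation}\label{iso}
\int_0^1(\tilde K-\Gamma)=0,\qquad\int_0^1(\tilde K-\Gamma)^2=\tilde J .
\end{equation}

Fix $\tau>0$ and a real $\theta$, and put $u=\tau n^{-s}$ and $h=\theta n^{-r}$. For large $n$, the function $\Lambda_\theta(y)=y\exp(-h\Gamma(y/u))$ is a distribution function on $(0,1)$, with density $e^{-h\Gamma(y/u)}(1+h\tilde K(y/u))$. Let $F_\theta$ be the law of $Q(Y)$, where $Y$ has distribution $\Lambda_\theta$ and $Q$ is the upper quantile function of $F$. Then $\bar F_\theta=\Lambda_\theta(\bar F)$.

\emph{Testing.} Under the uniform law, the log-likelihood ratio of a sample $Y_1,\dots,Y_n$ from $\Lambda_\theta$ is
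\[
h\sum_i(\tilde K-\Gamma)(Y_i/u)-\frac{h^2}2\sum_i\tilde K^2(Y_i/u)+o_P(1).
\]
We have $nu\to\infty$ and $nuh^2=\tau\theta^2$. By (\ref{iso}) and Lindeberg's theorem, this expression equals $\theta(\tau\tilde J)^{1/2}Z_n-\theta^2\tau\tilde J/2+o_P(1)$, where $Z_n$ does not depend on $\theta$ and is asymptotically standard normal. Le Cam's third lemma and the Neyman--Pearson lemma (see \cite{vdV}, Chapters 6 and 15) give, for any events $B_n$,
\begin{equation}\label{NP}
\limsup_n\p_{F_{\theta'}}(B_n^c)\le\PP(z')\quad\Longrightarrow\quad
\liminf_n\p_{F_\theta}(B_n)\ge\PP\bigl(|\theta-\theta'|(\tau\tilde J)^{1/2}-z'\bigr).
\end{equation}

\emph{The radius of $F_\theta$.} Put $a=|\theta|/(b\tau^b)$. We show that $F_\theta\in\HH(b,A')$ for large $n$ in each of two cases:
\begin{equation}\label{member}
\theta\le0\ \text{ and }\ a<A'-A_F;\qquad F\text{ is a Pareto law and }a<A' .
\end{equation}
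Let $y=c_Fx^{-\al_F}$ and $y_h=y^{1+h}(e^{1/b}/u)^h$. Then $y_h=c_hx^{-\al_h}$ with $\al_h=(1+h)\al_F$ and $c_h\to c_F$, and
\[
\bar F_\theta(x)/y_h=(\bar F(x)/y)^{1+h}\exp\bigl(-h\tilde\eta(\bar F(x)/u)\bigr).
\]
We need only consider $x$ with $y_h<1$, and then $y\le1+o(1)$. The following estimates are uniform in such $x$.

The second factor equals $1$ unless $\bar F(x)\ge\sigma u$. In that case $y/u$ is bounded away from zero, so $y_h/y\to1$. By Lemma \ref{LK},
\[
|h\tilde\eta(\bar F(x)/u)|\le\min\{a\bar F^b(x),\omega_n\},\qquad\omega_n=O(n^{-r}\ln n).
\]
If $y^b\le\omega_n^{1/2}$, then $\bar F(x)\sim y$. Otherwise $\omega_n=o(y^b)$. So the second factor tends to $1$, and differs from $1$ by at most $(a+o(1))y_h^b$.

If $h\le0$, the first factor differs from $1$ by at most $|\bar F(x)/y-1|\le A_Fy^b\le(A_F+o(1))y_h^b$. If $F$ is a Pareto law, then $\bar F(x)=\min(y,1)$, and the first factor is $1+o(y_h^b)$ for either sign of $h$. This proves the claim. Since $(\al_h,c_h)\to(\al_F,c_F)$, a restriction to $\Theta$ does not affect what follows.

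\emph{Conclusion.} Note that $w(\tau J)^{1/2}=d(w,A)$ if $b\tau^b=w/A$.

For (a), take $\theta=0$, $\theta'=-w$ and $b\tau^b>w/(A'-A_F)$. Then $F_{\theta'}\in\HH(b,A')$ for large $n$, and $|\xi_n-w|\le n^r|\hat\al_n/\al_{F_{\theta'}}-1|$. Apply (\ref{NP}) to $B_n=\{|\xi_n-w|\le v'\}$. Then let $\sigma\to0$ and let $\tau$ decrease to its lower limit.

For (b), let $F$ be a Pareto law and $w>v+v'$. Take
\[
\theta=\frac{wA}{A+A'},\qquad\theta'=-\frac{wA'}{A+A'},\qquad b\tau^b>\frac w{A+A'} .
\]
By (\ref{member}), $F_\theta\in\HH(b,A)$ and $F_{\theta'}\in\HH(b,A')$ for large $n$. For large $n$, the event $B_n=\{n^r|\hat\al_n/\al_{F_{\theta'}}-1|\le v'\}$ implies $n^r|\hat\al_n/\al_{F_\theta}-1|>v$. So (\ref{NP}) gives $z+z'\le w(\tau\tilde J)^{1/2}$. Pass to the limit in $\sigma$, $\tau$ and $w$.
\end{proof}

\begin{lemma}\label{LS}
For $0<\ve<1$ there are $i_0$ and $C$, depending only on $b$ and $\ve$, with the following property. Let $F\in\HH(b,A)$ and $v\ge0$. For $i$ in a set of integers not less than $i_0$, let $A_i\in[2^iA,2^{i+1}A)$ and finite $v_i,z_i\ge0$ satisfy
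\[
S(A_i,v_i)\le\PP(z_i),\qquad D_i:=d(v+v_i,A+A_i)\ge\max(1,z_i).
\]
Then
\[
\sum_i\PP\bigl((1+\ve)D_i-z_i\bigr)\le C\liminf_{n\to\infty}\p_F(n^r\Delta_n>v).
\]
\end{lemma}

\begin{proof}
Put $w_i=(1+\sigma)(v+v_i)$. Choose $\sigma\in(0,1)$ and $i_0\ge1$, depending only on $b$ and $\ve$, so that $d(w_i,A_i-A)\le(1+\ve/2)D_i$ for $i\ge i_0$. Group the indices $i$ according to the integer $k$ with $2^k\le v+v_i<2^{k+1}$. For $i$ in group $k$, the event $\{|\xi_n-w_i|\le v_i\}$ is contained in
\[
B_{n,k}=\{\xi_n>v,\ \sigma2^k\le\xi_n\le6\cdot2^k\}.
\]
By (\ref{gauss}) and Lemma \ref{L2}(a),
\[
\PP\bigl((1+\ve)D_i-z_i\bigr)\le e^{-\ve^2D_i^2/8}\liminf_n\p_F(B_{n,k}).
\]
Within a group, the numbers $D_i$ are at least $1$ and are, up to factors bounded in terms of $b$, proportional to $2^{-i/(2b)}$. So the sum of $e^{-\ve^2D_i^2/8}$ over a group is bounded in terms of $b$ and $\ve$. Each outcome belongs to at most $1+\log_2(6/\sigma)$ of the events $B_{n,k}$, and each of these events implies $n^r\Delta_n>v$. Summing over $k$ and applying Fatou's lemma completes the proof.
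\end{proof}

The last lemma concerns a kernel estimator of $1/\al_F$ of the kind introduced by Cs\"org\H{o}, Deheuvels and Mason \cite{CDM}. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics, and put
\[
H(\tau)=\frac{\sum_{i=1}^{k-1}K(i/k)\,i\ln(X_{(i)}/X_{(i+1)})}{\sum_{i=1}^{k-1}K(i/k)},\qquad k=\lceil\tau n^{2r}\rceil .
\]

\begin{lemma}\label{LD}
For every $\ve>0$ there is $\delta=\delta(b,\ve)>0$ with the following property. Let $F\in\HH(b,A)$ and $y\ge1$, and suppose the quantity $\rho=\rho(\tau;A,y)$ in (\ref{rho}) is at most $\delta n^r$. Then $2\le k\le n$ and
\[
\p_F\bigl(|\ln(\al_FH(\tau))|\ge e^\ve n^{-r}\rho\bigr)\le3e^{-y^2/2}.
\]
\end{lemma}

\begin{proof}
Limits in this proof are taken as $\delta\to0$, uniformly in $n,\tau,A,y$ and $F$. The assumption implies $k\to\infty$, $y^2/k\to0$ and $A(k/n)^b\to0$. In particular $k/n\to0$, and
\[
n^{-r}\rho\sim rA(k/n)^b+2ry/\sqrt{Jk}.
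\]

For $0<t<1$ let $w=c_FQ(t)^{-\al_F}$. Since $\bar F(Q(t)+)\le t\le\bar F(Q(t))$, inequality (\ref{ball}) gives $|t-w|\le Aw^{1+b}$. If $A(2t)^b<1/2$, then (\ref{ball}) at the point where $c_Fx^{-\al_F}=2t$ shows that $w\le2t$. Hence
\begin{equation}\label{quant}
\al_F\ln Q(t)=\ln(c_F/t)+W(t),\qquad|W(t)|\le(1+o(1))At^b\quad\text{as }At^b\to0 .
\end{equation}

Write $X_{(i)}=Q(U_i)$, where $U_1<\dots<U_n$ are uniform order statistics. By R\'enyi's representation, the variables $E_i=i\ln(U_{i+1}/U_i)$ are independent and standard exponential. Put $I_k=k^{-1}\sum_{i<k}K(i/k)$, so that $I_k\to I$. Summation by parts gives
\begin{equation}\label{dec}
\al_FH(\tau)-1=\frac1{kI_k}\sum_{i=1}^{k-1}K\Bigl(\frac ik\Bigr)(E_i-1)
+\frac1{I_k}\sum_{i=1}^k\Bigl(G\Bigl(\frac ik\Bigr)-G\Bigl(\frac{i-1}k\Bigr)\Bigr)W(U_i).
\end{equation}

As $0\le K\le2$, Bernstein's inequality for sub-gamma variables (\cite{BLM}, Section 2.4) gives
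\[
\p\Bigl(\Bigl|\sum_{i<k}K(i/k)(E_i-1)\Bigr|>y\Bigl(\sum_{i<k}K^2(i/k)\Bigr)^{1/2}+y^2\Bigr)\le2e^{-y^2/2}.
\]
Outside this event, by (\ref{ident}), the first term of (\ref{dec}) has modulus at most
\[
(1+o(1))\frac{y\sqrt J}{I\sqrt k}=(1+o(1))\frac{2ry}{\sqrt{Jk}} .
\]

Fix $\sigma\in(0,1)$. For $1\le j\le\lceil1/\sigma\rceil$, the number of $U_i$ below $(j+1)\sigma k/n$ is binomial with mean $(j+1)\sigma k\le3k$. By Chernoff's bound, it is less than $j\sigma k$ with probability at most $e^{-\sigma^2k/6}$. Therefore $nU_i\le i+2\sigma k$ for all $i\le k$, except on an event of probability at most $\lceil1/\sigma\rceil e^{-\sigma^2k/6}$. This is below $e^{-y^2/2}$ for small $\delta$. Outside that event, (\ref{quant}) bounds the modulus of the second term of (\ref{dec}) by
\[
(1+o(1))A(k/n)^b\,\frac1I\int_0^1(t+3\sigma)^b\,|dG(t)| .
\]
By (\ref{ident}), the integral tends to $rI$ as $\sigma\to0$. Choose $\sigma$ small and then $\delta$ small. With probability at least $1-3e^{-y^2/2}$ we obtain $|\al_FH(\tau)-1|\le e^{\ve/2}n^{-r}\rho$. Since $n^{-r}\rho\le\delta$, taking logarithms gives the result.
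\end{proof}

\begin{thebibliography}{99}

\bibitem{Bah} Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. \textit{Sankhy\=a} \textbf{22} 229--252.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford Univ. Press.

\bibitem{BT} Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \textit{Electron. J. Stat.} \textbf{9} 2751--2792.

\bibitem{BL} Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.} \textbf{24} 2524--2535.

\bibitem{CL1} Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. \textit{Ann. Statist.} \textbf{33} 2311--2343.

\bibitem{CL2} Cai, T.T. and Low, M.G. (2005). Adaptive estimation of linear functionals under different performance measures. \textit{Bernoulli} \textbf{11} 341--358.

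\bibitem{CL3} Cai, T.T. and Low, M.G. (2006). Adaptation under probabilistic error for estimating linear functionals. \textit{J. Multivariate Anal.} \textbf{97} 231--245.

\bibitem{CK} Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \textit{Statist. Sinica} \textbf{25} 1133--1144.

\bibitem{CDM} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \textit{Ann. Statist.} \textbf{13} 1050--1077.

\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. \textit{Ann. Statist.} \textbf{44} 2695--2725.

\bibitem{Don} Donoho, D.L. (1994). Statistical estimation and optimal recovery. \textit{Ann. Statist.} \textbf{22} 238--270.

\bibitem{Drees} Drees, H. (2001). Minimax risk bounds in extreme value theory. \textit{Ann. Statist.} \textbf{29} 266--294.

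\bibitem{GPZ} G\"osgens, M., van Parys, B.P.G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

\bibitem{HW} Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Ann. Statist.} \textbf{12} 1079--1084.

\bibitem{LST} Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

\bibitem{Lepski} Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory Probab. Appl.} \textbf{35} 454--466.

\bibitem{MVS} Ma, T., Verchand, K.A. and Samworth, R.J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

\bibitem{McS} McShane, E.J. (1934). Extension of range of functions. \textit{Bull. Amer. Math. Soc.} \textbf{40} 837--842.

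\bibitem{Novak} Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \textit{Bernoulli} \textbf{20} 979--989.

\bibitem{vdV} van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge Univ. Press.

\end{thebibliography}
\end{document}
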